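\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\B}{\mathbb{B}_d}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{On the Evolution of the $\alpha$-loss Landscape:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Sypherd, Diaz, Sankar, and Dasarathy that strict local quasi-convexity of the expected $\alpha$-loss in the logistic model persists, with explicit parameters, when $\alpha$ is increased. The main step is an identity that converts a change in the gradient into a displacement of the point against which the gradient is tested. It removes the need for the geometric reformulation of quasi-convexity used in earlier proofs. The same argument yields better parameters over a wider range of $\alpha$.
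\end{abstract}

\section{Introduction}
Classifiers are usually trained by minimizing a surrogate for the $0$-$1$ loss \cite{bartlett}. Convex surrogates are easy to minimize. Non-convex ones can follow the $0$-$1$ loss more closely, but gradient methods then require some control of the optimization landscape \cite{mei}. Hazan \textit{et al.} \cite{hazan} identify one such form of control, \textit{Strict-Local-Quasi-Convexity} (SLQC), under which Normalized Gradient Descent (NGD) \cite{nesterov} reaches a near-optimal point.

The $\alpha$-loss of Liao \textit{et al.} \cite{liao}, brought to classification in \cite{isit19}, passes from log-loss at $\alpha=1$ to a smoothed $0$-$1$ loss at $\alpha=\infty$. In \cite[Theorem~2]{isit20}, Sypherd \textit{et al.} bound the deterioration of the SLQC parameters of its risk in the logistic model as $\alpha$ grows. Their proof imports two Lipschitz estimates and a lemma that recasts SLQC as an inequality between an inner product and a gradient norm. It applies the lemma in one direction, perturbs the inner product, exchanges the old gradient norm for the new one, absorbs the errors through a lower bound on the new norm, and applies the lemma in the other direction. The journal version \cite{journal} relies on the same reformulation, supplies a geometric proof of it, and refines the bounds by a further bootstrapping argument.

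This paper makes three contributions: (i) we prove \cite[Theorem~2]{isit20}, with its exact constants, directly from the definition of SLQC, replacing the reformulation lemma and the chain of estimates above by one identity and one bound on a distance; (ii) we derive both Lipschitz estimates together from $1-e^{-x}\leq x$, so that no outside result is needed; (iii) we record sharper constants that follow from the argument, and bounds near $\alpha=1$ that do not depend on the data distribution.

From \cite{isit20} we keep the Lipschitz constants, the division into two cases, and the view of a change in $\alpha$ as a perturbation of the gradient. Moving a test point in the direction of the gradient is a device of Hazan \textit{et al.} \cite[proof of Theorem~4.1]{hazan}, who move the center of the ball to its boundary. We move an arbitrary test point by the amount that reproduces the perturbation exactly, in the spirit of backward error analysis \cite{wilkinson}.

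\section{Preliminaries}
\subsection{$\alpha$-loss and Its Integral Form}
\begin{definition}[\cite{liao,isit19}]
Suppose that a prediction assigns probability $p\in(0,1]$ to the true label. For $\alpha\in(1,\infty)$, its $\alpha$-loss is
\begin{equation}
l^{\alpha}(p):=\frac{\alpha}{\alpha-1}\left(1-p^{1-1/\alpha}\right).
\end{equation}
At the endpoints, $l^{1}(p):=-\log p$ and $l^{\infty}(p):=1-p$.
\end{definition}

Direct integration shows that, for every $\alpha\in[1,\infty]$,
\begin{equation}\label{eq:integral}
l^{\alpha}(p)=\int_0^{-\log p}e^{-(1-1/\alpha)t}\,dt.
\end{equation}
This is a standard way of writing the Box--Cox transformation \cite{boxcox}. It expresses the known fact that the gradient of $\alpha$-loss is a reweighted gradient of log-loss; see Zhang and Sabuncu \cite{zhang}. For us, its advantage is that $\alpha$ enters only the integrand, while the prediction enters only the upper limit.

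\subsection{Strict-Local-Quasi-Convexity}
We write $\B(\theta_0,\rho)$ for the closed Euclidean ball in $\mathbb{R}^d$ with center $\theta_0$ and radius $\rho$, and $\B(\rho)$ when the center is the origin.

\begin{definition}[\cite{hazan}]\label{def:slqc}
Fix $\epsilon,\kappa>0$ and $\theta_0\in\mathbb{R}^d$. A differentiable function $f:\mathbb{R}^d\to\mathbb{R}$ is $(\epsilon,\kappa,\theta_0)$-SLQC at $\theta$ if either
\begin{enumerate}
\item $f(\theta)-f(\theta_0)\leq\epsilon$, or
\item $\nabla f(\theta)\neq0$ and $\langle\nabla f(\theta),\theta'-\theta\rangle\leq0$ for all $\theta'\in\B(\theta_0,\epsilon/\kappa)$.
\end{enumerate}
It is SLQC on a set if it is SLQC at each point of that set.
\end{definition}

We call $\theta'$ a \textit{test point}. When $\theta_0$ minimizes $f$, the parameter $\epsilon$ is the accuracy guaranteed for NGD in \cite[Theorem~4.1]{hazan}, and the radius $\epsilon/\kappa$ is the step size. Thus one wants a small $\epsilon$ and a large radius.

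\section{Evolution of the Landscape in the Logistic Model}
Let $(X,Y)$ have any distribution on $\B(1)\times\{-1,+1\}$, and let $\sigma(z)=1/(1+e^{-z})$. The $\alpha$-risk in the logistic model is
\begin{equation}
R_\alpha(\theta):=\E\left[l^{\alpha}\big(\sigma(Y\langle\theta,X\rangle)\big)\right].
\end{equation}
We study it on $\B(r)$ for a fixed $r>0$. As in \cite{isit20}, set
\begin{equation}
L_r:=\frac{(r+\log2)^2}{2},\qquad J_r:=(r+\log2)\,\sigma(r).
\end{equation}
We begin with the two Lipschitz estimates. The first is also the saturation bound stated in \cite[Lemma~2]{isit20}.

\begin{lemma}\label{lem:lip}
Let $1\leq\alpha_0\leq\alpha\leq\infty$ and $\delta:=1/\alpha_0-1/\alpha$. For all $\theta\in\B(r)$,
\begin{gather}
0\leq R_{\alpha_0}(\theta)-R_\alpha(\theta)\leq L_r\delta,\label{eq:value}\\
\|\nabla R_{\alpha_0}(\theta)-\nabla R_\alpha(\theta)\|\leq J_r\delta.\label{eq:grad}
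\end{gather}
\end{lemma}
\begin{proof}
Let $u:=\log(1+e^{-Y\langle\theta,X\rangle})$ be the log-loss, so that $\nabla u=-\sigma(-Y\langle\theta,X\rangle)YX$. Since $|\langle\theta,X\rangle|\leq r$, we have $0\leq u\leq r+\log2$ and $\|\nabla u\|\leq\sigma(r)$. By \eqref{eq:integral},
\begin{equation*}
R_{\alpha_0}(\theta)-R_\alpha(\theta)=\E\int_0^u w(t)\,dt,
\end{equation*}
where $w(t):=e^{-(1-1/\alpha_0)t}(1-e^{-\delta t})$ lies in $[0,\delta t]$. The integral therefore lies in $[0,\delta u^2/2]$, which gives \eqref{eq:value}. Its gradient $w(u)\nabla u$ has norm at most $\delta u\,\sigma(r)$, which gives \eqref{eq:grad}. Differentiation under $\E$ is valid because each loss has gradient of norm at most $1$ on $\mathbb{R}^d$.
\end{proof}

Given $\alpha_0$, $\epsilon_0$, and $\theta_0$, define
\begin{equation}\label{eq:I}
I:=\inf_{\substack{\theta\in\B(r)\\ R_{\alpha_0}(\theta)-R_{\alpha_0}(\theta_0)>\epsilon_0}}\|\nabla R_{\alpha_0}(\theta)\|.
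\end{equation}
We can now state and prove the theorem of Sypherd \textit{et al.}

\begin{theorem}[{\cite[Theorem~2]{isit20}}]\label{thm:main}
Suppose that $R_{\alpha_0}$ is $(\epsilon_0,\kappa_0,\theta_0)$-SLQC on $\B(r)$, where $\alpha_0\in[1,\infty]$, $\epsilon_0,\kappa_0>0$, and $\theta_0\in\B(r)$. Whenever
\begin{equation}\label{eq:range}
0\leq\alpha-\alpha_0<\frac{\alpha_0^2\,I}{2J_r\left(1+r\frac{\kappa_0}{\epsilon_0}\right)},
\end{equation}
the risk $R_\alpha$ is $(\epsilon,\kappa,\theta_0)$-SLQC on $\B(r)$, where
\begin{align}
\epsilon&=\epsilon_0+2L_r(\alpha-\alpha_0),\label{eq:eps}\\
\frac{\epsilon}{\kappa}&=\frac{\epsilon_0}{\kappa_0}\left(1-\frac{\left(1+2r\frac{\kappa_0}{\epsilon_0}\right)J_r(\alpha-\alpha_0)}{\alpha\alpha_0I-J_r(\alpha-\alpha_0)}\right).\label{eq:radius}
\end{align}
\end{theorem}

Infinite values are read in the natural way. If $\alpha_0=\infty$, then $\alpha=\alpha_0$, the parameters are unchanged, and there is nothing to prove. If the set in \eqref{eq:I} is empty, then $I=\infty$, the radius \eqref{eq:radius} is $\epsilon_0/\kappa_0$, and only Case~1 below occurs; that case does not involve $I$. We may therefore take $\alpha_0$ and $I$ to be finite.

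\begin{proof}
Put $\rho_0=\epsilon_0/\kappa_0$, $\rho=\epsilon/\kappa$, and $\Delta=J_r\delta$, with $\delta$ as in Lemma~\ref{lem:lip}. Since $\delta\leq(\alpha-\alpha_0)/\alpha_0^2$, condition \eqref{eq:range} gives $(\rho_0+2r)\Delta<\rho_0(I-\Delta)$. Hence $\Delta<I$, and \eqref{eq:radius} reads
\begin{equation}\label{eq:rho}
\rho=\rho_0-\frac{(\rho_0+2r)\Delta}{I-\Delta}\in(0,\rho_0].
\end{equation}
Fix $\theta\in\B(r)$.

\noindent\textbf{Case 1}: $R_{\alpha_0}(\theta)-R_{\alpha_0}(\theta_0)\leq\epsilon_0$. By \eqref{eq:value} at $\theta$ and at $\theta_0$,
\begin{equation*}
R_\alpha(\theta)-R_\alpha(\theta_0)\leq\epsilon_0+L_r\delta\leq\epsilon.
\end{equation*}

\noindent\textbf{Case 2}: $R_{\alpha_0}(\theta)-R_{\alpha_0}(\theta_0)>\epsilon_0$. Let $v_0=\nabla R_{\alpha_0}(\theta)$ and $v=\nabla R_\alpha(\theta)$. By \eqref{eq:grad}, $\|v-v_0\|\leq\Delta<I\leq\|v_0\|$, so neither vector is zero. Given a test point $\theta'\in\B(\theta_0,\rho)$, move it to
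\begin{equation}\label{eq:move}
\theta'':=\theta'+\frac{\langle v-v_0,\theta'-\theta\rangle}{\|v_0\|^2}\,v_0.
\end{equation}
Since $\|\theta'-\theta\|\leq\rho+2r$, Cauchy--Schwarz and \eqref{eq:rho} give
\begin{equation}\label{eq:distance}
\|\theta''-\theta_0\|\leq\rho+\frac{(\rho+2r)\Delta}{I}\leq\rho_0.
\end{equation}
Thus $\theta''$ is a test point for $R_{\alpha_0}$, which satisfies the second alternative of Definition~\ref{def:slqc} at $\theta$. By \eqref{eq:move},
\begin{equation*}
\langle v,\theta'-\theta\rangle=\langle v_0,\theta''-\theta\rangle\leq0.\qedhere
\end{equation*}
\end{proof}

Intuitively, testing the new gradient at $\theta'$ is the same as testing the old gradient at $\theta''$, and the ball shrinks to leave room for this move. The two cases use only the inequalities
\begin{equation}\label{eq:used}
\epsilon_0+L_r\delta\leq\epsilon,\quad \Delta<I,\quad \rho+\frac{(\rho+2r)\Delta}{I}\leq\rho_0.
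\end{equation}
Taking equality in the first and third gives better constants.

\begin{corollary}\label{cor:sharp}
Let $R_{\alpha_0}$ be as in Theorem~\ref{thm:main}, with $I<\infty$. Let $\alpha\in[\alpha_0,\infty]$, and define $\rho_0$, $\delta$, and $\Delta$ as above. If $2r\Delta<\rho_0I$, then $R_\alpha$ is $(\epsilon,\kappa,\theta_0)$-SLQC on $\B(r)$ with
\begin{equation}
\epsilon=\epsilon_0+L_r\delta,\qquad
\frac{\epsilon}{\kappa}=\rho_0-\frac{(\rho_0+2r)\Delta}{I+\Delta}.
\end{equation}
\end{corollary}
\begin{proof}
The radius equals $(\rho_0I-2r\Delta)/(I+\Delta)>0$, and only $\Delta<I$ remains to be checked in \eqref{eq:used}. As $I<\infty$, the risk $R_{\alpha_0}$ satisfies the second alternative of Definition~\ref{def:slqc} at some $\theta\in\B(r)$. This $\theta$ is not interior to $\B(\theta_0,\rho_0)$, since otherwise the test would fail at $\theta+t\nabla R_{\alpha_0}(\theta)$ for small $t>0$. Hence $\rho_0\leq2r$, and $\Delta<I$ follows.
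\end{proof}

Compared with Theorem~\ref{thm:main}, the increase in $\epsilon$ is at least halved, the denominator $I-\Delta$ becomes $I+\Delta$, and the condition on $\alpha$ is weaker.

When $\alpha_0=1$, the convexity of $R_1$ lets us dispense with $I$ altogether.

\begin{corollary}\label{cor:one}
Let $\theta_0\in\B(r)$, $\alpha\in[1,\infty]$, and $\delta=1-1/\alpha$. For every $\epsilon_0>2rJ_r\delta$, the risk $R_\alpha$ is $(\epsilon,\kappa,\theta_0)$-SLQC on $\B(r)$ with
\begin{equation}
\epsilon=\epsilon_0+L_r\delta,\qquad
\frac{\epsilon}{\kappa}=\frac{\epsilon_0-2rJ_r\delta}{\sigma(r)}.
\end{equation}
\end{corollary}
\begin{proof}
Take $\alpha_0=1$ in the two cases above. Case~1 is unchanged. In Case~2, $R_1$ is convex because $z\mapsto\log(1+e^{-z})$ is, so $\langle v_0,\theta_0-\theta\rangle\leq R_1(\theta_0)-R_1(\theta)<-\epsilon_0$. By \eqref{eq:integral}, $v=\E[e^{-\delta u}\nabla u]$, so $\|v\|\leq\sigma(r)$. For $\theta'\in\B(\theta_0,\epsilon/\kappa)$, we obtain from \eqref{eq:grad} that
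\begin{align*}
\langle v,\theta'-\theta\rangle
&=\langle v,\theta_0-\theta\rangle+\langle v,\theta'-\theta_0\rangle\\
&<-\epsilon_0+2rJ_r\delta+\sigma(r)\,\epsilon/\kappa=0.
\end{align*}
The strict inequality also shows that $v\neq0$.
\end{proof}

The corresponding result \cite[Corollary~2]{isit20} is Theorem~\ref{thm:main} with $\alpha_0=1$ and $\kappa_0=\sigma(r)$, under the assumption that $\E[XX^T]$ is positive definite. Corollary~\ref{cor:one} needs no such assumption. Its range and constants are at least as good whenever $I$ is finite, because then $I\leq\sigma(r)$.

\section{Concluding Remarks}
The evolution of the SLQC parameters of the $\alpha$-risk rests on two elementary facts. Increasing $\alpha$ changes the integrand in \eqref{eq:integral} by at most $\delta t$, which controls both the risk and its gradient (Lemma~\ref{lem:lip}). A change in the gradient, in turn, amounts to a displacement of the test point (Theorem~\ref{thm:main}). The second fact uses nothing specific to the logistic model, so the conditions \eqref{eq:used} transfer SLQC between any two differentiable functions that satisfy \eqref{eq:value} and \eqref{eq:grad} on $\B(r)$.

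\end{document}
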